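# Gene selection by Kernel Maximum Mean Discrepancy: the cost of searching all subsets and bandwidths on quantile-transformed data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The genes that distinguish two populations can be sought by maximizing the Maximum Mean Discrepancy (MMD) over subsets of genes and kernel bandwidths. With $d$ genes there are $2^d$ subsets. General guarantees for this unrestricted search need a sample size $m$ at least proportional to $d$, whereas expression studies have $m\ll d$.

**Results:** We show that logarithmically many samples suffice when every gene has a continuous distribution and is expressed on its pooled quantile scale. We assume nothing about sparsity, dependence between genes, or the range of the bandwidths. Let $a=1$ for the Laplace kernel and $a=2$ for the Gaussian kernel.

- Some set of $O(\varepsilon^{-a})$ genes attains the largest squared MMD to within $\varepsilon$.
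- The empirical MMD has error $O((\log(dm)/m)^{1/(2a)})$ simultaneously for all subsets and bandwidths. A test detects discrepancies of this order even when the quantiles must be estimated.
- A near-optimal set can be found in time $m^2(2d/\varepsilon)^{O(\varepsilon^{-a})}$.

The number of genes is optimal up to a constant factor. So is the statistical rate, among all tests, when $m^3\le d\le e^m$. The power $a$ in the running time cannot be lowered under the Exponential Time Hypothesis.

**Conclusions:** On the quantile scale, and for $d\ge m$, searching all gene interactions with the Laplace kernel incurs the same order of statistical error as screening single genes. For the Gaussian kernel the worst-case error is the square root of this.

## 1 INTRODUCTION

### 1.1 Gene selection in bioinformatics

A test which finds that tumor and normal tissue differ leaves open which genes are responsible. Examining one gene at a time is statistically cheap, since correcting for $d$ comparisons costs a factor of $\log d$ in sample size. It misses differences that appear only in the joint behavior of several genes.

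Borgwardt *et al.* (2006) closed their article on the MMD test with a proposal for this problem. One should evaluate MMD on subsets of genes and keep the subset giving the strongest evidence of a difference. If no subset gives such evidence, the relevant genes may be absent from the array. Their experiments used 25 observations per group and up to 12,600 genes.

### 1.2 Searching all subsets

Three objections can be raised to this proposal. The best subset may be too large to study in a laboratory. The best of $2^d$ subsets may owe its score to chance. Finally, it may be infeasible to find. Existing methods respond by fixing the number of genes, constraining or penalizing the kernel weights, or searching greedily (Section 2.5).

We analyze the unrestricted search, with MMD itself as the score, and determine the size of all three difficulties. The only preprocessing is to replace each expression level by its quantile in the pooled distribution of that gene. The resulting worst-case orders are as follows.

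| | Laplace | Gaussian |
|---|---|---|
| Genes needed to come within $\varepsilon$ of the best $\mathrm{MMD}^2$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Smallest detectable best MMD, for $m^3\le d\le e^m$ | $(\log d/m)^{1/2}$ | $(\log d/m)^{1/4}$ |
| Exponent of the running time, under the Exponential Time Hypothesis | $\varepsilon^{-1+o(1)}$ | $\varepsilon^{-2+o(1)}$ |

The underlying reason is a cancellation. Kernels that place total weight $L$ on the genes take about $L\log d$ bits to describe. On the quantile scale such kernels are necessarily narrow, and their unit-norm functions have variance $O(L^{-1/a})$, however the genes depend on each other. The squared statistical error is governed by the product of these two quantities. For the Laplace kernel, $L$ drops out.

Some preprocessing is essential. If genes are only scaled to unit variance, a discrepancy of constant size can be undetectable already for $d=m^3$.

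**Outline of this article** Section 2 proves the upper bounds and reviews related methods. Section 3 proves the three lower bounds from a common data model. Section 4 discusses the scope of the results.

## 2 MMD AND THE GENE SELECTION PROBLEM

Throughout, $a\in\{1,2\}$, and $c,C$ denote positive absolute constants whose values may change. For a positive definite kernel $k$ and a finite signed measure $\nu$, write $\|\nu\|_k^2=\iint k\,d\nu\,d\nu$.

**DEFINITION 2.1.** *For weights $w\in[0,\infty)^d$ and $x,y\in[0,1]^d$, let*

$$t_w(x,y)=\sum_{g=1}^d w_g|x_g-y_g|^a,\qquad k_w=e^{-t_w},\qquad |w|=\sum_g w_g .$$

*Abbreviate $\|\cdot\|_{k_w}$ to $\|\cdot\|_w$. For distributions $p,q$ on $[0,1]^d$, define*

$$\mathrm{MMD}_w[p,q]=\|p-q\|_w,\qquad \mathrm{MMD}_*[p,q]=\sup_{w\in\mathcal W}\mathrm{MMD}_w[p,q].$$

*The search space $\mathcal W$ is either $\{\theta 1_S:\theta\ge0,\ S\subseteq\{1,\dots,d\}\}$ or all of $[0,\infty)^d$.*

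The first choice allows any subset with any common bandwidth. The second gives every gene its own bandwidth. All our results hold for both. Note that $\mathrm{MMD}_w^2\le2$.

**DEFINITION 2.2.** *Let $B\ge1$ and $\rho\ge0$. A distribution $r$ on $[0,1]^d$ is $(B,\rho)$-regular if*

$$r\{x:x_g\in I\}\le B|I|+\rho$$

*for every gene $g$ and every interval $I$.*

This condition concerns single genes only. Suppose that $p,q$ are distributions on $\mathbb R^d$ with continuous marginals. Let $F$ apply to each coordinate its distribution function under $(p+q)/2$, and let $Fp,Fq$ be the image distributions. Their average has uniform marginals, so it is $(1,0)$-regular. We put

$$\Delta[p,q]=\mathrm{MMD}_*[Fp,Fq].$$

The quantile functions invert $F$ almost everywhere, and $k_w$ is universal when all weights are positive. Hence $\Delta[p,q]=0$ if and only if $p=q$.

The parameter $\rho$ accommodates finite data. For example, the empirical distribution of $N$ points, with each gene replaced by its rank divided by $N$, is $(1,1/N)$-regular when there are no ties.

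### 2.1 Small gene panels

Our first result says that a bounded number of genes accounts for nearly all of the discrepancy.

**THEOREM 2.3.** *Let $(p+q)/2$ be $(B,\rho)$-regular. For every $w\in\mathcal W$ and every integer $s\ge1$, there is $w'\in\mathcal W$, supported on at most $s$ of the genes used by $w$, such that*

$$\mathrm{MMD}^2_{w'}[p,q]\ge \mathrm{MMD}^2_w[p,q]-C(Bs^{-1/a}+\rho).$$

We need two lemmas. The first shows that heavily weighted kernels are narrow.

**LEMMA 2.4.** *If $r$ is $(B,\rho)$-regular and $w\neq0$, then for every $x$,*

$$\int k_w(x,y)\,dr(y)\le 2B|w|^{-1/a}+\rho .$$

*Consequently $\|\nu\|_w^2\le 8B|w|^{-1/a}+4\rho$ whenever $|\nu|\le2r$.*

**Proof.** Put $L=|w|$. Convexity of the exponential gives

$$k_w(x,y)\le\sum_g\frac{w_g}{L}\,e^{-L|x_g-y_g|^a}.$$

The superlevel sets of $u\mapsto e^{-L|x_g-u|^a}$ are intervals. Integrating Definition 2.2 over the levels in $(0,1)$ bounds the expectation of this function by

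$$B\int_{\mathbb R}e^{-L|u|^a}du+\rho\le2BL^{-1/a}+\rho.$$

The last assertion follows from $k_w\ge0$. ∎

The second lemma controls the effect of randomizing the weights.

**LEMMA 2.5.** *Let $r$ be $(B,\rho)$-regular, $|\nu|\le2r$, $w\ne0$ and $0<\theta\le1$. Let $T(x,y)$ be a random function with mean $t_w(x,y)$. Suppose that for each $x,y$ it is the sum of a nonnegative constant and finitely many independent variables with values in $[0,\theta]$. Then*

$$\Big|\,\mathbf E\iint e^{-T}d\nu\,d\nu-\|\nu\|_w^2\Big|\le4\theta\min\{1,\ 8B|w|^{-1/a}+\rho\}.$$

**Proof.** Fix $x,y$ and put $t=t_w(x,y)$. On $[0,\theta]$ we have $e^{-v}\le1-(1-\theta/2)v$. Independence therefore gives $\mathbf Ee^{-T}\le e^{-(1-\theta/2)t}$. Together with Jensen's inequality, this yields

$$0\le \mathbf Ee^{-T}-e^{-t}\le\tfrac12\theta te^{-t/2}\le\theta e^{-t/4}.$$

Integrate and apply Lemma 2.4 to $w/4$. ∎

**Proof of Theorem 2.3.** Put $L=|w|$. If $L=0$ or $L\ge s/2$, take $w'=0$, using Lemma 2.4 in the second case.

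Otherwise let $\theta=2L/s$. Retain the genes independently, gene $g$ with probability $\min\{1,w_g/\theta\}$, and give each retained gene the weight $\max\{w_g,\theta\}$. The resulting vector $w'$ lies in $\mathcal W$ and has mean $w$. By Lemma 2.5,

$$\mathbf E\,\mathrm{MMD}^2_{w'}\ge\mathrm{MMD}^2_w-64BL^{1-1/a}/s-4\rho\ge\mathrm{MMD}^2_w-64Bs^{-1/a}-4\rho .$$

The number of retained genes has mean at most $s/2$, so it exceeds $s$ with probability at most $(e/4)^{s/2}$. Such outcomes contribute at most $2(e/4)^{s/2}\le C/s$ to the expectation. One of the remaining outcomes has the required property. ∎

**COROLLARY 2.6.** *For $0<\varepsilon<1$ there is an explicit set $\mathcal C(B,\varepsilon)\subset\mathcal W$ of size $(2dB/\varepsilon)^{O((B/\varepsilon)^a)}$, whose members use $O((B/\varepsilon)^a)$ genes each, such that*

$$\max_{w\in\mathcal C(B,\varepsilon)}\mathrm{MMD}_w^2[p,q]\ge\mathrm{MMD}_*^2[p,q]-\varepsilon-C\rho$$

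*whenever $(p+q)/2$ is $(B,\rho)$-regular. For two samples of size $m$, this maximum is computable in time $m^2(2dB/\varepsilon)^{O((B/\varepsilon)^a)}$.*

**Proof.** Let $s=\lceil(C'B/\varepsilon)^a\rceil$ for a large constant $C'$. Take all members of $\mathcal W$ with at most $s$ nonzero entries, each a multiple of $\varepsilon/(8s)$ in $[0,s]$.

Apply Theorem 2.3, and replace $w'$ by zero if $|w'|>s$. By Lemma 2.4 the combined loss is at most $\varepsilon/2+C\rho$. Then round the weights down to the grid. Since $|k_w-k_v|\le\sum_g|w_g-v_g|$, rounding loses at most $\varepsilon/2$. ∎

### 2.2 Estimating all discrepancies at once

Let $\hat p,\hat q$ be the empirical distributions of $m$ independent observations from each of $p,q$. For an error probability $\alpha\in(0,1)$, put

$$\tau=\frac{\log(4dm/\alpha)}{m}.$$

Then $\tau\ge1/m$. In the proofs we assume $\tau\le1$, since the claims are otherwise trivial.

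**THEOREM 2.7.** *If $(p+q)/2$ is $(B,\rho)$-regular, then with probability at least $1-\alpha$,*

$$\sup_{w\in[0,\infty)^d}\big|\mathrm{MMD}_w[\hat p,\hat q]-\mathrm{MMD}_w[p,q]\big|\le C\,(B\tau^{1/a}+\rho)^{1/2}.$$

Thus the same data may be used both to choose the genes and bandwidths and to estimate their discrepancy. The main step is a bound for random labels.

**PROPOSITION 2.8.** *Let $z_1,\dots,z_m$ have a $(B,\rho)$-regular empirical distribution. Let $\sigma_i$ be independent uniform signs and $\nu=m^{-1}\sum_i\sigma_i\delta_{z_i}$. With probability at least $1-\alpha$,*

$$\sup_{w\in[0,\infty)^d}\|\nu\|_w^2\le C(B\tau^{1/a}+\rho).$$

**Proof.** For a positive definite kernel with $0\le k\le1$, put

$$R(k)=\max_i\frac1m\sum_jk(z_i,z_j).$$

Its Gram matrix has operator norm at most $mR(k)$. Also $\mathbf E\|\nu\|_k^2\le1/m$, so $\|\nu\|_k$ has a median $M\le\sqrt{2/m}$. Talagrand's inequality for Rademacher sums (Ledoux and Talagrand, 1991, Theorem 4.7) gives

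$$\Pr(\|\nu\|_k>M+v)\le4\exp\big(-mv^2/(8R(k))\big).$$

Hence $\|\nu\|_k^2\le C(1+R(k)u)/m$ except with probability $4e^{-u}$. In addition, $\|\nu\|_k^2\le R(k)$ always.

Consider a fixed family of such kernels with at most $md^\ell$ members at each level $\ell=0,1,\dots$. Take $u=2(\ell+1)m\tau$ at level $\ell$. The failure probabilities sum to less than $\alpha$. Outside these failures, every member of the family satisfies

$$\|\nu\|_k^2\le \frac Cm+C\,R(k)\min\{1,(\ell+1)\tau\}.\tag{1}$$

We now choose a suitable family for each kernel.

*Laplace kernel.* For a vector $N$ of nonnegative integers, define a kernel of level $\ell=|N|$ by

$$\kappa_N(x,y)=\prod_g(1-|x_g-y_g|)^{N_g}.$$

It is positive definite, because $1-|u-v|$ is the probability that a uniform threshold leaves $u$ and $v$ on the same side. There are at most $d^\ell$ such kernels at level $\ell$.

Since $\kappa_N\le k_N$, Lemma 2.4 gives $R(\kappa_N)\le2B/\ell+\rho$ for $\ell\ge1$. At level zero, $R=1$. Thus (1) gives a bound that does not depend on the level:

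$$\|\nu\|^2_{\kappa_N}\le C(B\tau+\rho)\quad\text{for every }N.$$

If the $N_g$ are independent Poisson variables with means $w_g$, then $\mathbf E\kappa_N=k_w$. Averaging the last display over $N$ proves the claim for every $w$.

*Gaussian kernel.* At level $\ell$, use the kernels $k_{N/j}$ with $|N|=\ell$ and $j\in\{1,\dots,m\}$. Lemma 2.4 and (1) give

$$\|\nu\|^2_{N/j}\le C\big(\tau+B\tau\sqrt{j|N|}+\rho\big).\tag{2}$$

This covers $w=0$. Let $L=|w|>0$. If $L\ge1/\tau$, Lemma 2.4 proves the claim directly. Otherwise put

$$L_+=\max\{L,1\},\qquad j=\lceil(\tau L_+)^{-1/2}\rceil\le m.$$

Round each $jw_g$ independently to an adjacent integer $N_g$, preserving its mean. Then

$$\mathbf E\sqrt{j|N|}\le j\sqrt L\le2\tau^{-1/2}.$$

So the average of (2) over the rounding is at most $C(B\sqrt\tau+\rho)$. By Lemma 2.5 with $\theta=1/j\le\sqrt{\tau L_+}$, the average of $\|\nu\|^2_{N/j}$ differs from $\|\nu\|_w^2$ by at most $C(B\sqrt\tau+\rho)$. ∎

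**Proof of Theorem 2.7.** The distribution $p$ is $(2B,2\rho)$-regular. Consider the at most $m^2$ closed intervals $J\subseteq[0,1]$ with distinct endpoints in $m^{-1}\mathbb Z$. For each such interval and each gene, the Chernoff bound gives

$$\hat p\{x_g\in J\}\le6\big(p\{x_g\in J\}+\tau\big)$$

except with probability $2^{-6m\tau}$. Every interval $I\subseteq[0,1]$ lies in a grid interval of length at most $|I|+2/m$. By a union bound, $\hat p$ is $(12B,C(B\tau+\rho))$-regular with probability at least $1-\alpha$.

Apply this fact and Proposition 2.8 with error probability $1/m$ in place of $\alpha$, which at most doubles $\tau$. Since $\|\nu\|_w\le1$, symmetrization yields

$$\mathbf E\sup_w\|\hat p-p\|_w\le2\,\mathbf E\sup_w\|\nu\|_w\le C(B\tau^{1/a}+\rho)^{1/2}.$$

Changing one observation changes the supremum on the left by at most $2/m$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{2\tau}$ with probability at most $\alpha/2$. Repeat the argument for $q$ and use the triangle inequality. ∎

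### 2.3 A test for arbitrary continuous data

In practice $F$ is unknown. Algorithm 1 estimates it from half of the data. Below, $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1** Gene selection and testing
>
> **Input:** independent samples $x_1,\dots,x_{2m}\sim p$ and $y_1,\dots,y_{2m}\sim q$; level $\alpha$; accuracy $\varepsilon\in(0,1)$.
>
> 1. For $i\le m$, let $z_i$ be $x_{m+i}$ or $y_{m+i}$ according to a fair coin.
> 2. Let $\hat F$ apply to each gene its empirical distribution function in $z_1,\dots,z_m$.
> 3. Transform $x_1,\dots,x_m$ and $y_1,\dots,y_m$ by $\hat F$.
> 4. Find $\hat w\in\mathcal C(4,\varepsilon)$ maximizing the empirical MMD of the transformed samples. Call the maximum $\hat M$.
>
> **Output:** $\hat w$. Reject $p=q$ if $\hat M>C_0\tau^{1/(2a)}$.

**THEOREM 2.9.** *Let $p,q$ be any distributions on $\mathbb R^d$ with continuous marginals. Algorithm 1 selects $O(\varepsilon^{-a})$ genes, and with probability at least $1-\alpha$,*

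$$\big|\hat M-\mathrm{MMD}_{\hat w}[\hat Fp,\hat Fq]\big|\le C_0\tau^{1/(2a)},$$

$$\mathrm{MMD}_{\hat w}[\hat Fp,\hat Fq]\ge\Delta[p,q]-\sqrt\varepsilon-C\alpha^{-1/2}\tau^{1/(2a)}.$$

*In particular, the test has level $\alpha$. Its Type II error is at most $\alpha$ whenever $\Delta[p,q]\ge\sqrt\varepsilon+C'\alpha^{-1/2}\tau^{1/(2a)}$, for an absolute constant $C'$.*

Applying $F$ to all observations almost surely leaves the algorithm unchanged. We therefore assume in this subsection that $r=(p+q)/2$ has uniform marginals. The reference points $z_i$ are independent with distribution $r$.

Let $\mathcal E$ be the event that, for every gene, every interval $J\subseteq[0,1]$ with $|J|\ge64\tau$ contains at least $m|J|/4$ reference values. Each such $J$ contains a grid interval of at least half its length. The Chernoff bound therefore gives

$$\Pr(\mathcal E^c)\le dm^2e^{-4m\tau}\le\alpha/(4m).\tag{3}$$

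We must show that estimating $F$ does not destroy the discrepancy. For the Laplace kernel, a uniform bound on $\hat F-F$ is too crude, and we use a variance argument.

**LEMMA 2.10.** *Suppose $r$ has uniform marginals. For each fixed $w$, with probability at least $1-\alpha/2$,*

$$\mathrm{MMD}_w[\hat Fp,\hat Fq]\ge\mathrm{MMD}_w[p,q]-C\alpha^{-1/2}\tau^{1/(2a)}.$$

**Proof.** Write $\hat V=\mathrm{MMD}^2_w[\hat Fp,\hat Fq]$ and $V=\mathrm{MMD}^2_w[p,q]$. Put $t=t_w(x,y)$ and $\hat t=t_w(\hat Fx,\hat Fy)$. By Lemma 2.4 we may assume that $L=|w|$ satisfies $0<L<1/\tau\le m$.

*Gaussian kernel.* By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\sup_{g,u}|\hat F_g(u)-u|\le\sqrt\tau$ except with probability $2de^{-2m\tau}\le\alpha/2$. The Euclidean triangle inequality then gives

$$|\sqrt{\hat t}-\sqrt t|\le2\sqrt{\tau L}\le2.$$

The mean value theorem for $v\mapsto e^{-v^2}$ yields $|e^{-\hat t}-e^{-t}|\le C\sqrt{\tau L}\,e^{-t/4}$. Lemma 2.4 now gives $|\hat V-V|\le C\sqrt\tau$, as required.

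*Laplace kernel.* Here

$$\hat t=\sum_{i=1}^m\frac1m\sum_gw_g\,1\{\min(x_g,y_g)<z_{ig}\le\max(x_g,y_g)\}.$$

The $m$ summands are independent, lie in $[0,L/m]$, and have total mean $t$. Lemma 2.5 gives $|\mathbf E\hat V-V|\le32/m$.

We next represent $\hat V$ by a random partition. Draw a list $\Lambda$ of independent pairs $(g,i)$, whose length is Poisson with mean $L$. In each pair, $g$ has probabilities $w_g/L$ and $i$ is independently uniform. Each pair cuts the cube into $\{x_g<z_{ig}\}$ and its complement. Given the reference points, $x$ and $y$ end in the same cell with probability $e^{-\hat t}$. Therefore

$$\hat V=\mathbf E_\Lambda\sum_{\text{cells }A}(p(A)-q(A))^2 .$$

Let $\beta=128m\tau/L$. Let $Q_\Lambda$ be the part of this sum over cells with $r(A)\le\beta$, and put $V'=\mathbf E_\Lambda Q_\Lambda$. Then $V'\le\hat V$ and $0\le Q_\Lambda\le4\beta$.

The omitted cells contribute little. To see this, assume $\mathcal E$, fix $x$, and reveal the cuts in order. Suppose the current cell $A$ of $x$ has $r(A)>\beta$. For any gene $g$, the function $u\mapsto r(A\cap\{y:y_g<u\})$ is 1-Lipschitz. The thresholds leaving at most $3r(A)/4$ on either side thus form an interval of length at least $\beta/2\ge64\tau$. The next cut has such a threshold with conditional probability at least $\beta/8$.

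Since $\beta\ge1/m$, any $4\log m$ or more such cuts reduce the mass of the cell to at most $\beta$. Its final mass therefore exceeds $\beta$ with probability at most

$$\Pr\big(\mathrm{Poisson}(16m\tau)<4\log m\big)\le m^4e^{-16(1-1/e)m\tau}\le1/m .$$

The difference $\hat V-V'$ is at most four times the expected $r$-mass of the omitted cells. Integrating over $x\sim r$ and using (3) gives $\mathbf E(\hat V-V')\le8/m$. Hence $\mathbf EV'\ge V-40/m$.

It remains to bound the variance of $V'$. Let $Q_\Lambda=\sum_H Q_{\Lambda,H}$ be the orthogonal Hoeffding decomposition in $z_1,\dots,z_m$. The component $Q_{\Lambda,H}$ vanishes unless all indices in $H$ occur in $\Lambda$. For $H\neq\emptyset$, this happens with probability at most $L/m$. By Cauchy–Schwarz,

$$\mathrm{Var}\,V'=\sum_{H\ne\emptyset}\|\mathbf E_\Lambda Q_{\Lambda,H}\|_2^2\le\frac Lm\,\mathbf EQ_\Lambda^2\le512\,\tau\,\mathbf EV'.$$

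It follows that $\mathbf E(\sqrt{V'}-\sqrt{\mathbf EV'})^2\le512\tau$. Markov's inequality and $\hat V\ge V'$ complete the proof. ∎

**Proof of Theorem 2.9.** The preimage of an interval $I$ under $\hat F_g$ is an interval containing at most $m|I|+1$ reference values. On $\mathcal E$, its length is at most $4|I|+C\tau$. Thus $\hat Fr$ is $(4,C\tau)$-regular.

Condition on the reference points and apply Theorem 2.7 with error probability $\alpha/4$. This proves the first inequality, simultaneously for all weights. Together with Corollary 2.6, it gives

$$\mathrm{MMD}_{\hat w}[\hat Fp,\hat Fq]\ge\mathrm{MMD}_*[\hat Fp,\hat Fq]-\sqrt\varepsilon-C\tau^{1/(2a)}.$$

Finally, apply Lemma 2.10 to a fixed $w\in\mathcal W$ whose discrepancy is within $\tau^{1/(2a)}$ of $\Delta[p,q]$. The three failure probabilities sum to at most $\alpha$. ∎

### 2.4 Kernel choice

Both kernels are universal, and with fixed weights both give estimation error $O(m^{-1/2})$. They separate once the weights are chosen from the data.

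Suppose $p=q$ has uniform marginals and $m^3\le d\le e^m$. With high probability, the best empirical Laplace MMD is $O((\log d/m)^{1/2})$ by Theorem 2.7. Section 3.2 gives such a distribution on which the best empirical Gaussian MMD is of order $(\log d/m)^{1/4}$. An unpenalized search can therefore find much larger spurious discrepancies with the Gaussian kernel.

Proposition 2.8 also applies outside testing. The quantity $\mathbf E\sup_w\|\nu\|_w$ is the Rademacher complexity of the union of the unit balls of all the kernels $k_w$. This is the complexity term in margin bounds for a support vector machine that learns one bandwidth per feature.

### 2.5 Related methods

Song *et al.* (2007) developed kernel gene selection by greedy backward elimination. Wang *et al.* (2023) select a prescribed number of variables for an MMD test using mixed-integer optimization. Mitsuzawa *et al.* (2023) learn regularized per-variable weights for a criterion of test power.

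The supremum of MMD over a kernel family was studied by Sriperumbudur *et al.* (2009). For unrestricted per-feature bandwidths, the pseudodimension bounds of Srebro and Ben-David (2006) and Ying and Campbell (2009) give errors of order $\sqrt{d/m}$, up to logarithms. They need no regularity, but are uninformative when $d>m$.

Logarithmic dependence on $d$ is known for convex combinations of $d$ fixed kernels (Cortes *et al.*, 2010). Sums of single-gene kernels, however, see only marginal distributions. Liu and Ruan (2020) obtain logarithmic dependence for an interaction-sensitive objective closely related to ours, under a bound on $|w|$. To our knowledge, Theorem 2.7 is the first such bound with unrestricted weights, and the optimal rates for this search were not previously known.

Several of our tools are established ones. The sampling in Theorem 2.3 is a form of Maurey's method (Pisier, 1981). Random partition representations of the Laplace kernel appear in Rahimi and Recht (2007) and Balog *et al.* (2016). The variance step in Lemma 2.10 is a variance drop inequality of the kind in Madiman and Barron (2007). Section 3.2 adapts the second moment argument for Bernoulli group testing (Truong *et al.*, 2020). Grouping variables into blocks, as in Section 3.3, is standard in parameterized lower bounds (Chen *et al.*, 2006).

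## 3 LOWER BOUNDS

All three lower bounds use one data model. An observation has a baseline $U\in[0,1/4]$ shared by all genes, and an independent set $\eta$ of overexpressed genes:

$$x_g(U,\eta)=U+\tfrac34\,1\{g\in\eta\}.$$

Write $w(\eta)=\sum_{g\in\eta}w_g$, $L=|w|$ and $D=|U-U'|^a$. Then

$$k_w\big(x(U,\eta),x(U',\eta')\big)=e^{-LD}\,e^{-A\,w(\eta\setminus\eta')-A'\,w(\eta'\setminus\eta)},\tag{4}$$

where $A=|U-U'+\frac34|^a-D$ and $A'=|U'-U+\frac34|^a-D$. Both lie in $[3/16,1]$.

We take $U$ uniform on $[0,1/4]$, with $\rho=0$, or uniform on $\{i/(4K):0\le i<K\}$, with $\rho=1/K$. In either case the observations are $(4,\rho)$-regular. For independent $U,U'$,

$$\mathbf Ee^{-LD}\le8L^{-1/a}+\rho,\qquad \mathbf Ee^{-LD}\ge cL^{-1/a}\ \text{ if }L\ge1.\tag{5}$$

The upper bound is Lemma 2.4. For the lower bound, cover $[0,1/4]$ by $O(L^{1/a})$ disjoint intervals of length $L^{-1/a}$. By Cauchy–Schwarz, $U$ and $U'$ share an interval with probability at least $cL^{-1/a}$.

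For continuous $U$, we can make the pooled marginals exactly uniform. Let $f_g\le4$ be their densities, and let $\lambda$ be the product distribution with marginal densities $(4-f_g)/3$. Replace $p,q$ by $(p+3\lambda)/4$ and $(q+3\lambda)/4$. We call this *padding*. It divides every $\mathrm{MMD}_w$ by four.

### 3.1 Panel size

**Scenario** The populations differ in whether any gene of a pathway is overexpressed.

**Data** Fix a set $S$ of $n$ genes. Let $U$ be continuous, and put each of the $d$ genes in $\eta$ independently with probability $\pi=1-2^{-1/n}\le1/n$. Call the resulting distribution $r$. The event $\eta\cap S=\emptyset$ has probability $1/2$. Let $p_S$ and $q_S$ be $r$ conditioned on this event and on its complement, so that $r=(p_S+q_S)/2$.

Take $w=8\cdot1_S$. By (4), the kernel equals $e^{-LD}$ between two observations from $p_S$. Between observations from $p_S$ and $q_S$ it is at most $e^{-3/2}e^{-LD}\le\frac14e^{-LD}$. Hence

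$$\mathrm{MMD}^2_{8\cdot1_S}[p_S,q_S]\ge\tfrac12\mathbf Ee^{-8nD}\ge cn^{-1/a}.\tag{6}$$

**Results** No small part of the pathway retains this discrepancy.

**THEOREM 3.1.** *For every $s\ge1$ there are $d$ and $p,q$ with uniform pooled marginals such that $\mathrm{MMD}_*^2[p,q]\ge cs^{-1/a}$, while every $w$ using at most $s$ genes has $\mathrm{MMD}_w^2[p,q]\le\frac12\mathrm{MMD}^2_*[p,q]$.*

**Proof.** Take $d=n$. Couple $X=x(U,\emptyset)\sim p_S$ and $Y=x(U,\eta)\sim q_S$, and let $(X',Y')$ be an independent copy. Then

$$\mathrm{MMD}_w^2=\mathbf E\big[k_w(X,X')-k_w(Y,X')-k_w(X,Y')+k_w(Y,Y')\big].$$

The bracket vanishes if $\eta'$ misses the support of $w$. By (4), its absolute value is always at most $2e^{-LD}\min\{1,w(\eta)\}$. Under $q_S$, each gene is overexpressed with probability at most $2/n$. For $w\neq0$ using at most $s$ genes, independence and (5) give

$$\mathrm{MMD}_w^2\le C\,\frac sn\,L^{-1/a}\min\{1,L/n\}\le C\,\frac sn\,n^{-1/a}.$$

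Choose $n$ to be a sufficiently large constant multiple of $s$, compare with (6), and pad. ∎

### 3.2 Sample size

**Scenario** The pathway is hidden among many other genes.

**Data** Use the model of Section 3.1 with $n=\lceil8m/\log_2d\rceil$. Form $n$ disjoint groups of $b=\lfloor d/n\rfloor$ genes, and draw $S$ by choosing one gene uniformly from each group.

**Results** No test improves on the rate of Section 2.3.

**THEOREM 3.2.** *Let $m$ be sufficiently large and $m^3\le d\le e^m$. There are a distribution $r$ with uniform marginals and finitely many pairs $(p,q)$, each with pooled distribution $r$ and*

$$\mathrm{MMD}_*[p,q]\ge c\,(\log d/m)^{1/(2a)},$$

*with the following property. For every test using $m$ observations per population, the Type I error at $(r,r)$ and the largest Type II error over these pairs sum to at least $1-o(1)$, uniformly as $m\to\infty$.*

**Proof.** We have $n\le m$ and $n\le Cm/\log d$, so (6) gives the stated discrepancy.

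Let $f_S=2\cdot1\{\eta\cap S=\emptyset\}-1$. The densities of $p_S$ and $q_S$ with respect to $r$ are $1+f_S$ and $1-f_S$. If $|S\cap S'|=j$, then

$$\mathbf E_rf_S=0,\qquad 1+\mathbf E_rf_Sf_{S'}=4(1-\pi)^{2n-j}=2^{j/n}.$$

Let $Z$ be the likelihood ratio of all $2m$ observations, averaged over $S$. For independent $S,S'$, the overlap $j$ is binomial with parameters $n$ and $1/b$. Under the null hypothesis, therefore,

$$\mathbf EZ^2=\mathbf E\,2^{2mj/n}=\Big(1+\frac{2^{2m/n}-1}{b}\Big)^n\le\exp(2n^2d^{-3/4})\le\exp(2d^{-1/12}).$$

Here we used $2^{2m/n}\le d^{1/4}$, $b\ge d/(2n)$ and $n\le d^{1/3}$. The total variation distance between the null and the mixture of alternatives is at most $\frac12(\mathbf EZ^2-1)^{1/2}=o(1)$.

Padding replaces each observation, with probability $3/4$, by a draw from a distribution that does not depend on $S$. It cannot increase total variation. ∎

This proof has two further consequences.

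First, take $a=2$. Under each alternative, the empirical MMD at $w=8\cdot1_S$ is at least $c(\log d/m)^{1/4}$ with probability tending to one, since its mean squared error is $O(1/m)$. By the total variation bound, the maximized empirical MMD obeys the same lower bound under the null. This is the overfitting described in Section 2.4.

Second, set $U=0$ and omit the padding. The likelihood calculation is unchanged, but the first inequality of (6) now gives $\mathrm{MMD}_*^2\ge1/2$. Without regularity, a constant discrepancy can thus be undetectable with $d=m^3$. Scaling to unit pooled variance does not help, since all genes have the same variance and the bandwidth absorbs the scaling.

### 3.3 Running time

**Scenario** Two finite samples are given, and we wish to approximate their best discrepancy. The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo *et al.*, 2001).

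**Data** We use the following theorem of Moshkovitz and Raz (2010), which builds on Håstad (2001). For each fixed $\zeta>0$, a formula of size $N$ can be converted in polynomial time into $n=N^{1+o(1)}$ equations $y_iy_jy_l=\sigma$ over $\{\pm1\}$, each on three distinct variables. If the formula is satisfiable, some assignment satisfies a fraction at least $1-\zeta$ of the equations. Otherwise none satisfies more than $1/2+\zeta$.

Take $\zeta\le1/4$ and put $P(y)=\mathbf E\,\sigma y_iy_jy_l$, averaging over the equations. In the satisfiable case, $P(y^*)\ge1/2$ for some sign vector $y^*$. In the other case $|P|\le2\zeta$ whenever all entries lie in $[-1,1]$, because $P$ is odd and multilinear.

We balance the system in two steps.

1. Make three copies of the variable set, one for each position in an equation, and include every equation in all six orders. The new form is
$$\frac1{48}\sum_{u\in\{\pm1\}^3}u_1u_2u_3\,P(u_1y^1+u_2y^2+u_3y^3).$$
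In the unsatisfiable case it is bounded by $9\zeta$ in absolute value.
2. Replace each variable occurring $h\ge1$ times by $2^{\lceil\log_2h\rceil}$ copies, and let each equation choose copies independently and uniformly. This evaluates the previous form at averages of copies, so both bounds persist.

The resulting distribution of equations is uniform on a list of polynomial length. Each position has between $6n$ and $12n$ variables, each occurring with probability at most $1/(6n)$. We continue to call the form $P$.

Put $s=\lceil\sqrt n\rceil$. Split the variables of each position into $s$ blocks of size at most $13n/s$. A random equation meets any given block with probability at most $3/s$.

Create one gene for each block and each sign assignment to that block. Thus $d=2^{O(\sqrt n)}$. Let $E_{i,u}$ be the set of genes that belong to the block of variable $i$ and give $i$ a value different from $u$.

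An observation is specified by a grid baseline $U$ with $K=s^3$, an equation $e=(i_1,i_2,i_3,\sigma)$, and signs $u_1,u_2,u_3$. Its overexpressed set is

$$\eta=E_{i_1,u_1}\cup E_{i_2,u_2}\cup E_{i_3,u_3}.$$

The first sample lists all observations with $u_1u_2u_3=\sigma$, and the second lists the others. They have equal size $m=n^{O(1)}$.

**Results** The power of $1/\varepsilon$ in Corollary 2.6 is optimal.

**THEOREM 3.3.** *Assume ETH and fix $0<\gamma<a$. No deterministic algorithm, given $\varepsilon$ and two samples of size $m$, approximates $\mathrm{MMD}_*^2[\hat p,\hat q]$ to within $\varepsilon$ in time $(md/\varepsilon)^{O(\varepsilon^{-\gamma})}$. This holds even if $(\hat p+\hat q)/2$ is $(4,\varepsilon^2)$-regular.*

**Proof.** By (4), the samples above satisfy $\mathrm{MMD}_w^2=\mathbf E\,[e^{-LD}h(e,e')]$. The expectation is over independent baselines and equations, and

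$$h(e,e')=\frac{\sigma\sigma'}{16}\sum_{u,u'\in\{\pm1\}^3}u_1u_2u_3\,u_1'u_2'u_3'\;\exp\big(-A\,w(\eta\setminus\eta')-A'w(\eta'\setminus\eta)\big).$$

For fixed $U,U'$, define

$$y_i=\exp(-A\,w(E_{i,1}))-\exp(-A\,w(E_{i,-1}))\in[-1,1],$$

and define $y_i'$ in the same way with $A'$. If $e$ and $e'$ share no block, the sum factors, and $h$ equals

$$h_0=\frac{\sigma\sigma'}{16}\prod_{i\in e}y_i\prod_{i\in e'}y_i'.$$

Let $W(e)$ be the total weight of the genes in the three blocks of $e$. Flipping $u_1$ changes the exponent by at most $W(e)$. Pairing terms accordingly gives $|h|,|h_0|\le2\min\{1,W(e)\}$. Moreover $\mathbf EW(e)\le3L/s$, and for each $e$ the equation $e'$ shares a block with it with probability at most $9/s$. Writing $\mu=\min\{1,L/s\}$, we obtain

$$\mathrm{MMD}_w^2=\mathbf E_{U,U'}\Big[e^{-LD}\Big(\tfrac1{16}P(y)P(y')+O(\mu/s)\Big)\Big],\tag{7}$$

with an absolute implied constant.

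Suppose the formula is satisfiable. Give weight one to the $3s$ genes that are restrictions of $y^*$, and zero to the rest. Then $y=(1-e^{-A})y^*$ and $y'=(1-e^{-A'})y^*$. For large $s$, (5) and (7) give

$$\mathrm{MMD}_*^2\ge c_1s^{-1/a},$$

where $c_1>0$ does not depend on $\zeta$.

Suppose it is unsatisfiable. For every $w\ne0$ we have $|P(y')|\le9\zeta$ and $|P(y)|\le\mathbf E\min\{1,W(e)\}\le3\mu$. Hence

$$\mathrm{MMD}_w^2\le C(\zeta+1/s)\,\mu\,(L^{-1/a}+s^{-3})\le C(\zeta+1/s)\,s^{-1/a}.$$

Fix $\zeta$ small enough that this is at most $c_1s^{-1/a}/4$ for large $s$.

An approximation to within $\varepsilon=c_1s^{-1/a}/4$ now decides satisfiability. The pooled sample is $(4,s^{-3})$-regular, and $s^{-3}\le\varepsilon^2$ for large $s$. The construction and the hypothetical algorithm together take time

$$2^{O(\sqrt n\,s^{\gamma/a})}=2^{O(n^{(1+\gamma/a)/2})}=2^{o(N)},$$

contradicting ETH. ∎

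## 4 DISCUSSION AND CONCLUSIONS

For continuous measurements on the quantile scale, the unrestricted MMD search needs neither a sparsity assumption nor a penalty. To resolve a squared discrepancy of size $\varepsilon$, it suffices to use $O(\varepsilon^{-a})$ genes and a sample size $m$ of order $\varepsilon^{-a}\log(dm)$. The search takes polynomial time for each fixed $\varepsilon$. Under the conditions of Section 3, the exponent $a$ is optimal in all three respects.

The results also give a precise meaning to a search that finds nothing. By Theorem 2.9, with probability at least $1-\alpha$,

$$\Delta[p,q]\le\hat M+\sqrt\varepsilon+C\alpha^{-1/2}\tau^{1/(2a)}.$$

This is an upper confidence bound for every subset and every bandwidth, including those the algorithm never examined.

Three limitations should be kept in mind. The quantile transform changes the size of a discrepancy, although it preserves whether $p=q$. Our criterion is the MMD itself, and the theorems do not cover maximization of a studentized statistic or minimization of a p-value. Finally, a near-optimal panel need not contain every gene that differs between the populations. We have not optimized the constants or evaluated the method on experimental data.
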